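# Nonnegative Sparse PCA from Matrix–Vector Products: Tight Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to logarithmic factors, how many matrix–vector products are needed to approximate the nonnegative $k$-sparse principal component of an $n\times n$ positive semidefinite (PSD) matrix. The answer is $k^{2/3}n^{1/3}$. This holds for every fixed approximation ratio in $(2/3,1)$ when $k/n$ is below a constant depending on the ratio, and for every $k\le n$ when the fixed ratio is close enough to one.

We also find the dependence on the spectrum. Asteris, Papailiopoulos and Dimakis obtain ratio $1/(1+2\kappa)$ from $d$ eigenpairs, where $\kappa=(n/k)\lambda_{d+1}/\lambda_1$. For the same ratios and sparsities, and fixed $d$, we show that once $\kappa$ may exceed a sufficiently large constant, the cost is $\min\{k\sqrt\kappa,\ k^{2/3}n^{1/3}\}$ products up to logarithmic factors.

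The lower bound is unconditional and covers adaptive randomized algorithms with exact arithmetic. The matching upper bound counts products only and does not run in polynomial time.

## 1. Introduction

For a PSD matrix $A\in\mathbb R^{n\times n}$ with eigenvalues $\lambda_1\ge\dots\ge\lambda_n$, nonnegative sparse PCA asks for

$$\mathsf{OPT}=\max\{x^TAx:\ \|x\|_2=1,\ \|x\|_0\le k,\ x\ge0\}.$$

Asteris et al. (2014) solve this problem on the best rank-$d$ approximation of $A$. They prove that the solution has value at least $\mathsf{OPT}/(1+2\kappa_d(A))$, where

$$\kappa_d(A)=\frac nk\cdot\frac{\lambda_{d+1}}{\lambda_1}.$$

Their randomized variant takes near-linear time for fixed $d$ and accuracy, and it accesses $A$ only to compute $d$ eigenpairs. Such computations are normally done through products $u\mapsto Au$. Could a better use of a few products remove the need for small $\kappa_d$?

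**Our Contribution.** We show that it cannot, and we find the price of a larger $\kappa_d$. In our model an algorithm chooses vectors $u$ adaptively, receives $Au$ exactly, and may otherwise compute without limit. It is a *$\rho$-approximation* on a class of matrices if, on each of them, it outputs a feasible vector of value at least $\rho\cdot\mathsf{OPT}$ with probability at least $2/3$.

Fix $d$ and $\rho\in(2/3,1)$. Let $k/n$ be below a small constant and $\kappa$ above a large one, both depending on $\rho$. On matrices with $\kappa_d(A)\le\kappa$, the optimal number of products is

$$Q(n,k,\kappa)=\min\{k\sqrt\kappa,\ k^{2/3}n^{1/3}\}$$

up to logarithmic factors. For $\rho$ close enough to one, the restriction on $k$ is unnecessary. We point out three consequences.

**The spectral condition is necessary up to a constant.** If $\kappa_d$ is below a small constant, polylogarithmically many products suffice. If it may be a large constant, about $k$ are needed.

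**Small supports are expensive.** Without a spectral assumption, even $k=1$ costs about $n^{1/3}$ products.

**Nonnegativity alone is expensive.** At $k=n$, ordinary PCA reaches any fixed ratio with $O(\log n)$ products. Nonnegative PCA needs $n/\mathrm{polylog}(n)$ products for some fixed ratio, nearly enough to read the whole matrix.

### 1.1. Related Work

Hardness results for sparse PCA, such as those of Chan et al. (2016), rest on complexity assumptions and concern running time. In the matrix–vector model, Simchowitz et al. (2018) prove a logarithmic lower bound for the leading eigenvector. Rashtchian et al. (2021) treat planted clique and sparse PCA detection with queries of bounded precision. Celentano et al. (2020) bound the estimation error of first-order methods after a constant number of iterations. We know of no published polynomial lower bound for constant-factor approximation of our objective on PSD inputs.

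We use several earlier ideas. Analyzing queries through a hidden Wishart matrix is due to Braverman et al. (2020), and we use an inverse Wishart version. Gaussian conditioning is used as in Bayati & Montanari (2011). The low-degree calculation in Section 3 follows Kunisky et al. (2019), and planting a centered sparse vector for nonnegative PCA follows Bandeira et al. (2020). Averaging over possible locations is the hybrid argument of Bennett et al. (1997). Our algorithm deflates and then samples, as in Meyer et al. (2021), and balances rank against polynomial degree, as in Bakshi et al. (2022).

**Differences from Krylov lower bounds.** Reductions to block Krylov methods (Chewi et al., 2024; Dereziński et al., 2026) need the dimension to be at least the square of the number of queries. Our bound goes up to nearly $n$ queries, so we analyze adaptive algorithms directly.

## 2. Construction Overview

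The hard matrix is built in three steps.

**Step 1.** *Make one block hard.* In a random block of size about $k$, detecting a planted nonnegative vector takes a linear number of products, even given a very noisy view of the whole block (Section 3).

**Step 2.** *Build a mask.* We construct a PSD matrix of norm about $h$ whose sparse quadratic forms are small. After it is added, $q$ products are worth only about $q/\sqrt h$ accurate ones (Section 4).

**Step 3.** *Hide the block.* We put about $n/k$ blocks on the diagonal and add the mask. A typical block receives only its share of the measurements (Section 5).

### 2.1. Query Guarantees

We write $a\lesssim b$ or $a=\tilde O(b)$ if $a\le b(\log n)^{O(1)}$, and take $n$ sufficiently large throughout.

**Theorem 1.** *There is an absolute constant $C$ for which the following hold.*

*(a) For every $\rho\in(2/3,1)$ there are $c,\kappa_0>0$ such that, for $k\le cn$ and $\kappa\ge\kappa_0$, every $\rho$-approximation on PSD matrices with $\kappa_1(A)\le\kappa$ needs at least $\lfloor Q(n,k,\kappa)/\log^Cn\rfloor$ products.*

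*(b) For some absolute constants $\rho<1$ and $\kappa_0$, the same bound holds for all $k\in[n]$ and $\kappa\ge\kappa_0$.*

Since $\kappa_d\le\kappa_1$, the theorem also applies to the class $\kappa_d(A)\le\kappa$ for every $d$.

**Theorem 2.** *For fixed $\epsilon\in(0,1)$ and every $k\in[n]$, there is a $(1-\epsilon)$-approximation on all PSD matrices that uses $\tilde O(k^{2/3}n^{1/3})$ products. On matrices with $\kappa_d(A)\le\kappa$, $\tilde O(d+k\sqrt{1+\kappa})$ products suffice, and $\tilde O(d)$ suffice if $\kappa\le\epsilon/8$.*

We assume without loss of generality that queries are orthonormal. The notation $\mathrm{GOE}(b)$ means a symmetric $b\times b$ matrix with density proportional to $\exp(-b\|W\|_F^2/4)$. Its norm tends to $2$.

## 3. A Single Block

Fix $s\in(0,1/2]$. Let $\xi\in\mathbb R^b$ have independent Bernoulli$(s)$ entries, shifted and scaled to mean zero and variance one. Then $|\xi_i|\le\sigma:=s^{-1/2}$. Under $\mathbb P_z$, let

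$$X=W+z\,\xi\xi^T/b,\qquad W\sim\mathrm{GOE}(b).$$

A *$\delta$-test* sees $X+\delta^{-1/2}W'$, where $W'$ is an independent $\mathrm{GOE}(b)$. It then makes at most $\delta b$ adaptive products with $X$, and accepts or rejects.

**Proposition 3.1.** *For fixed $s$ and $\beta\in(0,1)$, there are $\delta,C>0$ such that, uniformly over $\delta$-tests as $b\to\infty$,*

$$\mathbb P_\beta(\text{reject})\le C\sqrt{\mathbb P_0(\text{reject})}+o(1).$$

We first show that a test cannot find $\xi$. Analytic continuation in $z$ then shows that it cannot reliably detect $\xi$ either.

### 3.1. Finding the vector

Consider an experiment that first reveals $O=\sqrt\delta\,z\xi\xi^T/b+W_1$, with $W_1\sim\mathrm{GOE}(b)$. It answers orthonormal queries $u_t$, $t\le\delta b$, by

$$y_t=za_t\xi/\sqrt b+g_t,\qquad a_t=\langle u_t,\xi\rangle, \tag{1}$$

where the $g_t$ are independent standard Gaussian vectors.

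This experiment simulates a $\delta$-test without knowledge of $z$. Let $X_1$ be an independent copy of $X$ given $\xi$, and let $\Pi^\perp$ project away from the earlier queries. The new part of $X_1u_t$ is Gaussian with mean $za_t\Pi^\perp\xi/b$ and covariance $(\Pi^\perp+u_tu_t^T)/b$, so it can be generated from $y_t$. With further independent GOE matrices $W_2,W_3$, put $O'=O/\sqrt\delta+W_2$. Comparing means and covariances shows that

$$\Big(\frac{\delta O'+X_1+\sqrt\delta\,W_3}{1+\delta},\ O'\Big)$$

has the law of $(X,\ X+\delta^{-1/2}W')$.

**Lemma 3.2.** *Fix $s$ and $\beta_1<1$. There are $c,\varrho>0$ with the following property. For every $\varepsilon\in(0,\varrho)$, all sufficiently small $\delta$ and all sufficiently large $b$, every strategy in (1) satisfies*

$$\mathbb P_z(\|a\|^2\ge E)\le e^{-cE}\qquad\text{for } z\in[-\beta_1,\beta_1],\ \ \varepsilon b\le E\le\varrho b.$$

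The proof is in Appendix A. It matters that $c$ and $\varrho$ do not depend on $\varepsilon$.

### 3.2. Proof of Proposition 3.1

Take $\beta<\beta_1<\beta_2<1$ and set $f(z)=\mathbb P_z(\text{reject})$. We compare two approximations of $f$.

**A Taylor polynomial.** The likelihood ratio of the entire matrix $X$ has a Hermite expansion $\sum_jz^jL_j$. The $L_j$ are orthogonal under $\mathbb P_0$, and

$$\|L_j\|_2^2=\frac1{j!}\,\mathbb E\Big(\frac{R^2}{2b}\Big)^j,\qquad R=\langle\xi,\xi'\rangle,$$

where $\xi'$ is an independent copy of $\xi$. Let $f_J$ be the degree-$J$ Taylor polynomial of $f$, where $J=\lfloor c_0b\rfloor$.

For a small constant $\tau$, Bernstein's inequality gives $\mathbb E[e^{\beta_2^2R^2/2b};|R|\le\tau b]=O(1)$ and $\mathbb P(|R|>\tau b)=e^{-\Omega(b)}$. The exponential series truncated at degree $J$ is always at most $(e\sigma^4b/J)^J$ at $R^2/2b$. Hence, for small $c_0$, we have $\sum_{j\le J}\beta_2^{2j}\|L_j\|_2^2=O(1)$. By Cauchy–Schwarz,

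$$|f_J(z)|\le C\sqrt{f(0)}\qquad\text{for complex }|z|\le\beta_2. \tag{2}$$

For a small constant $z_0<\beta$, Hoeffding's inequality gives $\mathbb Ee^{(2z_0)^2R^2/2b}=O(1)$. Therefore $|f-f_J|=O(2^{-J})$ on $[-z_0,z_0]$.

**A truncated likelihood.** Given $\xi$, the transcript of (1) has likelihood ratio $\mathcal L_z=\exp(z\mathcal X-z^2\mathcal E/2)$ against pure noise. Here $\mathcal X$ is real and $0\le\mathcal E\le\sigma^2\|a\|^2+\delta\sigma^4b$. Define the entire function

$$g(z)=\mathbb E_0\big[\mathcal L_z;\ \text{reject},\ \|a\|^2\le\varrho b\big].$$

Lemma 3.2 gives $|f-g|\le e^{-c\varrho b}$ on $[-\beta_1,\beta_1]$.

Choose $y_0>0$ with $y_0^2\sigma^2\le c$ and $\beta_1^2+y_0^2\le\beta_2^2$. Let $\mathcal R$ be the rectangle $|\mathrm{Re}\,z|\le\beta_1$, $|\mathrm{Im}\,z|\le y_0$. We have $|\mathcal L_{x+iy}|=\mathcal L_xe^{y^2\mathcal E/2}$. Integrating the tail bound of Lemma 3.2, with $\delta\le\varepsilon$, gives $|g|\le2e^{C'\varepsilon b}$ on $\mathcal R$.

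**Continuation.** The function $g-f_J$ is thus $O(e^{C'\varepsilon b})$ on $\mathcal R$ and $O(e^{-c'b})$ on $[-z_0,z_0]$. Let $\pi_0>0$ be the harmonic measure of this segment, seen from $\beta$, in the rectangle slit along it. The two-constants theorem gives

$$|g(\beta)-f_J(\beta)|=O\big(e^{-\pi_0c'b+C'\varepsilon b}\big).$$

None of $\pi_0,c',C'$ depends on $\varepsilon$, so the right side tends to zero for small $\varepsilon$. Thus $f(\beta)=f_J(\beta)+o(1)$, and (2) finishes the proof. ∎

## 4. The Mask

Fix $1\le h\le n^{2/3}$, and put $p=\lceil n/h\rceil$, $m=n^3$ and $M=\lceil\log^2n\rceil$. Let $\Lambda$ be block diagonal, with blocks of two kinds.

- One block is $\Lambda_0=(np/m)\,\Omega^{-1}$, where $\Omega$ is an $m\times m$ standard Wishart matrix with $m+p$ degrees of freedom.
- For each *scale* $r\in\{1,2,4,\dots\}$ with $r\le h$, and each $\lambda=rj/(2M^2)$ with $1\le j\le2M^2$, there is a block $\lambda I$ of size $\lceil100n/r\rceil$.

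The mask is $B=Y\Lambda Y^T/n$, where $Y$ is an independent standard Gaussian matrix with $n$ rows. The first block will force an algorithm to act as a low-degree polynomial in most directions. The other blocks supply noise that no such polynomial can cancel.

**Lemma 4.1.** *With probability $1-o(1)$, we have $\|B\|\lesssim h$, and $x^TBx\lesssim1+kh/n$ for all $k$-sparse unit vectors $x$.*

*Proof.* We have $\mathbb E\operatorname{tr}\Omega^{-1}=m/(p-1)$. Also, $\lambda_{\min}(\Omega)\ge cp^2/m$ with probability $1-o(1)$, for an absolute $c>0$ (Rudelson & Vershynin, 2009). Hence $\operatorname{tr}\Lambda\lesssim n$ and $\|\Lambda\|=O(h)$ with probability $1-o(1)$. For a set $I$ of rows,

$$\|Y_I\Lambda^{1/2}\|\le\sqrt{\operatorname{tr}\Lambda}+\|\Lambda\|^{1/2}(\sqrt{|I|}+t)$$

except with probability $e^{-t^2/2}$. Apply this to $I=[n]$, and to all sets of size $k$ by a union bound. □

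### 4.1. What a product reveals

Suppose an algorithm makes $q\le p$ queries $u_t$ to $A=B+K$, where $K$ is symmetric and independent of $(Y,\Lambda)$. Put $f_t=Y^Tu_t$. Let $U_t,F_t$ collect the first $t$ of these vectors, and let $\Pi_t=U_tU_t^T$. Write the QR factorization $\Lambda F_t=Z_tR_t$, with orthonormal columns $z_j$. Let $\ell_1,\dots,\ell_t$ be the columns of $nU_tR_t^{-1}$. By triangularity, they do not change as $t$ grows.

Reveal $Y^Tu_t$ and then $Yz_t$ at step $t$. The part of $Y$ orthogonal to everything revealed stays standard Gaussian. We may therefore write

$$f_t=\sum_{j<t}\langle u_t,g_j\rangle z_j+(I-Z_{t-1}Z_{t-1}^T)\gamma_t,\qquad Yz_t=U_tF_t^Tz_t+(I-\Pi_t)g_t, \tag{3}$$

where all $\gamma_t,g_t$ are standard Gaussian vectors, independent of one another and of $(K,\Lambda)$.

Consequently, given $\Lambda$ and the $\gamma_t$, the run can be reproduced from the observations

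$$U_t^TKU_t\quad\text{and}\quad y_t=K\ell_t+g_t, \tag{4}$$

made in this order at each step. Indeed, $\langle u_t,g_j\rangle=\langle u_t,y_j\rangle-u_t^TK\ell_j$ determines $f_t$, and hence $z_t$ and $\ell_t$. Then

$$A\ell_t=U_tF_t^Tz_t+\Pi_tK\ell_t+(I-\Pi_t)y_t$$

determines $Au_t$.

Set $S_t=\sum_{j\le t}\ell_j\ell_j^T$. We measure the accuracy gained so far by

$$D_t=S_t(S_t+nI)^{-1}=U_t\big(I+F_t^T\Lambda^2F_t/n\big)^{-1}U_t^T.$$

These matrices increase with $t$ in the PSD order.

**Proposition 4.2.** *For every algorithm, $\operatorname{tr}D_q\lesssim q/\sqrt h$ with probability $1-o(1)$, uniformly in the algorithm and in $K$.*

### 4.2. Proof of Proposition 4.2

Write $F=F_q$ and $\Gamma=[\gamma_1\cdots\gamma_q]$. The following lemma is proved in Appendix B.

**Lemma 4.3.** *With probability $1-o(1)$, there are $q\times q$ matrices $C$ and $T$, with $C$ invertible, such that*

$$FC=\Gamma C+\Lambda FC\,T, \tag{5}$$

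*the condition number of $\Lambda FC$ is $n^{O(1)}$, and the singular values of $T$ satisfy $\sigma_{2j+1}(T)\le\tau^2/(2(j+1)^2)$ for all $j\ge0$, where $\tau\lesssim q/\sqrt h$.*

Fix a scale $r$ and take $j=\lfloor\tau\sqrt r\rfloor$. Split $T=T_0+T_1$, where $\operatorname{rank}T_0\le2j$ and $\|T_1\|\le1/(2r)$. The subspace

$$\mathcal N=\{x:\ T_0T_1^ix=0\text{ for }0\le i<M\}$$

has codimension at most $2M\tau\sqrt r$. On it, $T^ix=T_1^ix$ for all $i\le M$.

For $x\in\mathcal N$, define the vector polynomial $\varphi(\lambda)=\sum_{i<M}\lambda^{i+1}CT^ix$. It satisfies $\varphi(0)=0$ and $\varphi'(0)=Cx$. Let $F_\lambda,\Gamma_\lambda$ be the rows that belong to a block $\lambda I$ of scale $r$. Iterating (5) gives

$$\Gamma_\lambda\varphi(\lambda)=\lambda F_\lambda Cx-\lambda F_\lambda C(\lambda T_1)^Mx.$$

The right side has norm at most $2\|\Lambda FCx\|$, because $2^M$ exceeds the condition number of $\Lambda FC$. With probability $1-o(1)$, every such Gaussian block has $\sigma_{\min}(\Gamma_\lambda)\ge\sqrt{n/r}$. Thus

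$$\|\varphi(\lambda)\|\le2\sqrt{r/n}\,\|\Lambda FCx\|$$

on a grid of spacing $r/(2M^2)$ in $[0,r]$.

Markov's polynomial inequality says that $\sup\|\varphi'\|\le(2M^2/r)\sup\|\varphi\|$ on $[0,r]$. It shows first that $\sup\|\varphi\|$ is at most twice the maximum on the grid. Applying it again at zero gives

$$\|\Lambda FCx\|^2\ge\frac{nr}{64M^4}\,\|Cx\|^2\qquad(x\in\mathcal N).$$

So at most $2M\tau\sqrt r$ eigenvalues of $F^T\Lambda^2F/n$ are below $r/(64M^4)$. Grouping the eigenvalues by scale,

$$\operatorname{tr}D_q\lesssim\tau+\sum_r\frac{\tau\sqrt r}{r}+\frac qh\lesssim\frac q{\sqrt h}.\qquad∎$$

## 5. Proof of the Lower Bound

### 5.1. The instance

For a block size $b$, put $N=\lfloor n/b\rfloor$ and $h=\min\{\kappa/2,(n/b)^{2/3}\}$. Define

$$A=B+G+3I+\frac{\eta\omega}{k}\mathbf 1\mathbf 1^T+\omega H,\qquad H=\operatorname{diag}(H_1,\dots,H_N,0).$$

Here $G\sim\mathrm{GOE}(n)$, the matrices $B,G,H$ are independent, and $\eta\le1/20$ is a positive constant.

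We will always have $k\lesssim b$, so $kh\lesssim n$. By Lemma 4.1, we can take $\omega$ to be a fixed power of $\log n$ such that, with probability $1-o(1)$, the matrix $B+G+3I$ is PSD, has norm at most $\eta\omega h$, and has value at most $\eta\omega$ on every feasible vector. All terms other than $\omega H$ then contribute between $0$ and $2\eta\omega$ to the objective.

Each $H_i$ is a matrix $X_i$ plus a fixed matrix. In the *null* instance, the $X_i$ are independent and identically distributed. In the *planted* instance, one uniformly chosen $X_i$ is replaced. There are three cases. In the first two, null blocks have law $\mathbb P_0$ and the planted block has law $\mathbb P_\beta$.

We use two standard bounds. For fixed $\eta,s'>0$, except with probability $e^{-\Omega(b)}$, a $\mathrm{GOE}(b)$ matrix has norm at most $2+\eta$, and all its principal submatrices of size $\lceil s'b\rceil$ have norm $O(\sqrt{s'\log(e/s')})$. If $b\ge\log^2n$, these hold for all null blocks at once with probability $1-o(1)$.

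**Part (a), $k\ge\log^2n$.** Take $b=\lceil k/(2s)\rceil$ and $H_i=X_i+(2+\eta)I$. The condition $k\le sn$ ensures $b\le n$. For small $s$, the null instance has $\mathsf{OPT}\le(2+4\eta)\omega$.

In the planted block, let $v$ be the normalized indicator of the positive entries of $\xi$. With probability $1-o(1)$, it is $k$-sparse and $v^TX_iv=\beta(1-s)+o(1)$. For $\beta$ near one and $s$ small, this gives $\mathsf{OPT}\ge(3-\eta)\omega$. Choose $\eta$ at the outset so that $\rho(3-\eta)>2+4\eta$.

**Part (b), $k\ge\log^2n$.** Take $b=k$, $\eta=1/20$, $\beta=3/4$, and

$$H_i=X_i+(\zeta+3)I-\zeta\,\mathbf 1\mathbf 1^T/b.$$

Fix $s'$ so that the submatrix bound above is at most $1/8$. For a nonnegative unit vector $v$, let $t=\mathbf 1^Tv/\sqrt b$. The part of $v$ outside its $\lceil s'b\rceil$ largest entries has norm at most $t/\sqrt{s'}$. In a null block,

$$v^TX_iv-\zeta t^2\le\tfrac18+9t/\sqrt{s'}-\zeta t^2\le\tfrac14$$

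for a large absolute constant $\zeta$. In the planted block, the indicator vector makes the left side $\beta(1-s)-\zeta s+o(1)$, which is at least $1/2$ for small $s$. The null optimum is therefore at most $(\zeta+3.35)\omega$, and the planted optimum is at least $(\zeta+3.5)\omega$. Take $\rho=(\zeta+3.4)/(\zeta+3.5)$.

**Both parts, $k<\log^2n$.** Take $b=1$ and $H_i=X_i$, equal to $0$ in null blocks and $1$ in the planted block. The optima are at most $2\eta\omega$ and at least $\omega$, respectively. With $\delta=1/2$, a $\delta$-test makes no products and sees either $N(0,4)$ or $N(1,4)$. The conclusion of Proposition 3.1 holds for this pair by Cauchy–Schwarz.

In each case there is a threshold such that, with probability $1-o(1)$, the null optimum is below it and $\rho$ times the planted optimum is above it. With the same probability, $H$ is PSD and $\|H\|\le C_H$ for a constant $C_H\ge1$. Then $A$ is PSD, $\lambda_1\ge\eta\omega n/k$, and $\lambda_2\le\eta\omega h+C_H\omega$. Taking $\kappa_0=2C_H/\eta$ gives $h\ge1$ and

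$$\kappa_1(A)\le h+C_H/\eta\le\kappa.$$

### 5.2. Simulating the algorithm on one block

Fix a block $i$, regard $X=X_i$ as unknown, and regard the other blocks as known. Apply Section 4.1 with $K=A-B$.

Call a sample from $N(\mathcal AX,\mathcal A)$ a *measurement with information $\mathcal A$*, where $\mathcal A$ is a PSD operator on symmetric matrices. We identify $\mathcal A$ with its quadratic form. An observation of $\mathcal TX$ in standard Gaussian noise is equivalent to a measurement with information $\mathcal T^*\mathcal T$.

Integrate out $G$. Each new observation in (4) is then conditionally Gaussian, with mean affine in $X$ and covariance independent of $X$. After whitening, it is a measurement whose information is determined by the past. By the chain rule, the accumulated information $\mathcal P$ equals that of the fixed design with the realized vectors $u_j,\ell_j$.

**Lemma 5.1.** *Let $\Pi,D$ be the current values of $\Pi_t,D_t$. For a symmetric $X'$ supported on block $i$,*

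$$\mathcal P(X')\le\omega^2n\Big(\tfrac12\|\Pi X'\Pi\|_F^2+\operatorname{tr}(X'DX')\Big).$$

*Proof.* In a fixed Gaussian design, the information in a direction is the least squared norm of a shift of the standardized noise that has the same effect on the observations. Divide out $\omega$, and shift $G$ by

$$\Delta=\Pi X'\Pi+(I-\Pi)X'D+DX'(I-\Pi).$$

This reproduces the effect of $X'$ on $U^TKU$, at cost $(n/2)\|\Delta\|_F^2$. It remains to shift each $g_j$ by $(X'-\Delta)\ell_j=(I-\Pi)X'(I-D)\ell_j$. The total cost is at most

$$\tfrac n2\|\Pi X'\Pi\|_F^2+\operatorname{tr}\big(X'[nD^2+(I-D)S(I-D)]X'\big).$$

The matrix in brackets equals $nD$. □

**Lemma 5.2.** *Put $\theta=\delta b/(3\omega^2n)$. The run can be simulated exactly from $X+\delta^{-1/2}W'$ and at most*

$$\operatorname{tr}_i(D_q)/\theta+\operatorname{tr}_i(\Pi_q)/\sqrt\theta \tag{6}$$

*products with $X$, where $\operatorname{tr}_i$ is the trace over block $i$.*

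*Proof.* Maintain the subspace $\mathcal Q$ of the block on which $X$ has been queried. Before each observation, update $\Pi,D$ to include it. While some unit vector $v\perp\mathcal Q$ in the block has $v^TDv>\theta$ or $v^T\Pi v>\sqrt\theta$, query $v$ and add it to $\mathcal Q$. These vectors are orthonormal and $\Pi,D$ only increase, which gives (6).

The unknown part of $X$ lies in $\mathcal U=\{X':X'\mathcal Q=0\}$. By Lemma 5.1, $\mathcal P\preceq(\delta b/2)I$ on $\mathcal U$. The noisy view of $X$ has information exactly $(\delta b/2)I$, and we use it as a reserve.

A measurement $w$ with information $\mathcal A$ can be split for any $0\preceq\mathcal B\preceq\mathcal A$. Put

$$w_1=\mathcal B\mathcal A^+w+N(0,\ \mathcal B-\mathcal B\mathcal A^+\mathcal B).$$

Then $w_1$ and $w-w_1$ are independent given $X$, with information $\mathcal B$ and $\mathcal A-\mathcal B$. For each observation, split off the required measurement of the unknown part and add the contribution of the known part. When $\mathcal U$ shrinks, subtract the newly known contribution from the reserve and project it onto the new $\mathcal U$.

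By induction, given $X$ and the past, the reserve is a measurement with information $(\delta b/2)I-\mathcal P$ on $\mathcal U$. This stays PSD, so every split is possible. □

### 5.3. Proof of Theorem 1

Let $q=\lfloor b\sqrt h/\log^{C_1}n\rfloor$ for a large absolute constant $C_1$. Since $bh^{3/2}\le n$, we have $q\le p$. Suppose a $\rho$-approximation uses at most $q-1$ products. One more product evaluates its output.

We build a $\delta$-test, with $\delta$ from Proposition 3.1, or $\delta=1/2$ in the third case. It chooses $i$ uniformly, samples the other blocks from the null law, samples $\Lambda$ and the $\gamma_t$, and runs the simulation of Lemma 5.2. It rejects if it would need more than $\delta b$ products, or if the output is feasible with value above the threshold.

For a planted block, the test rejects with probability at least $2/3-o(1)$.

For a null block, the output exceeds the threshold with probability $o(1)$. Moreover, the full run is independent of $i$. Given the run, the mean of (6) over $i$ is

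$$\frac1N\Big(\frac{\operatorname{tr}D_q}\theta+\frac q{\sqrt\theta}\Big)=O\big(\omega^2\operatorname{tr}D_q+\omega q\sqrt{b/n}\big).$$

By Proposition 4.2 and $b/n\le1/h$, this is $\tilde O(q/\sqrt h)$ with probability $1-o(1)$. That is $o(b)$ when $C_1$ is large. By Markov's inequality, the test rejects with probability $o(1)$.

This contradicts Proposition 3.1, or its counterpart for $b=1$. Finally, $b\sqrt h\ge Q(n,k,\kappa)/\log^3n$, so the theorem holds with $C=C_1+3$. ∎

## 6. A Matching Algorithm

We prove Theorem 2 using two facts. Coordinate vectors are feasible, so $\operatorname{tr}A\le n\,\mathsf{OPT}$. Also, $\lambda_1\le2(n/k)\mathsf{OPT}$ (Asteris et al., 2014, Lemmas A.2 and A.4).

**Step 1.** *Deflate.* Start with $R=A$ and repeat $t$ times, stopping if $R=0$. Use $O(\log n)$ power iterations to find, with probability $1-n^{-2}$, a unit vector $v$ with $v^TRv\ge\|R\|/2$. Replace $R$ by $R-Rvv^TR/(v^TRv)$. If $t\ge n$, read all of $A$ instead.

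The matrix $A-R$ is known explicitly, so a product with $R$ costs one product with $A$. The matrices $R$ are PSD and decreasing, and they annihilate the earlier vectors $v$. We may therefore take these vectors to be the orthonormal columns of a matrix $V$. The pivots $v^TRv$ multiply to $\det(V^TAV)\le\lambda_1\cdots\lambda_t$. Hence

$$\|R\|\le2(\lambda_1\cdots\lambda_t)^{1/t}.$$

This gives $\|R\|\le L\cdot\mathsf{OPT}$ for a known $L$, in two ways. For every $t$, we may take $L=2n/t$. If $\kappa_d(A)\le\kappa$ and $t=d\lceil\log_2(8n/\epsilon)\rceil$, we may take $L=\max\{8\kappa,\epsilon\}$. When $\kappa\le\epsilon/8$, optimizing over $A-R$ already gives ratio $1-\epsilon$. Otherwise, increase $L$ to at least $1$ and continue.

**Step 2.** *Sample the remainder.* Estimate $\bar\lambda\in[\|R\|,2\|R\|]$ by power iteration. There is a polynomial $\phi$ of degree $\tilde O(\sqrt L)$ with $|\phi(x)^2-x|\le\epsilon\bar\lambda/(2L)$ on $[0,\bar\lambda]$. It is obtained by truncating the Chebyshev series of $\sqrt{x+\epsilon\bar\lambda/(4L)}$. Thus $\|\phi(R)^2-R\|\le\epsilon\,\mathsf{OPT}$.

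Draw $O(\epsilon^{-2}k\log n)$ samples $\phi(R)g$ with $g$ standard Gaussian, and let $\widehat R$ be their empirical second moment. By Gaussian covariance concentration and a union bound over supports, with high probability

$$x^T\widehat Rx=(1\pm\epsilon)\,x^T\phi(R)^2x$$

for all $k$-sparse $x$.

**Step 3.** *Optimize.* Output the best feasible vector for the known matrix $A-R+\widehat R$. Its objective differs from that of $A$ by at most $3\epsilon\,\mathsf{OPT}$ on every feasible vector, so the ratio is at least $1-6\epsilon$. Rescale $\epsilon$.

The number of products is $\tilde O(t+k\sqrt L)$. The first choice of $L$, with $t=\lceil k^{2/3}n^{1/3}\rceil$, gives $\tilde O(k^{2/3}n^{1/3})$. The second gives $\tilde O(d+k\sqrt{1+\kappa})$. ∎

## 7. Conclusions

The parameter $(n/k)\lambda_{d+1}/\lambda_1$ arose in the analysis of one low-rank algorithm. Our results show that it governs the number of products required by every algorithm, in the ranges of Theorem 1, until that number saturates at $k^{2/3}n^{1/3}$. We have not determined the complexity for ratios at most $2/3$, or for $\kappa$ between the constants of Theorems 1 and 2.

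## A. Proof of Lemma 3.2

Put $\alpha=(1-\beta_1^2)/2$ and $q=\lfloor\delta b\rfloor$. We choose small constants in the order $\eta,t_0,\mu,\varrho$, depending only on $s$ and $\beta_1$. We choose $\delta$ last, depending also on $\varepsilon$. Constants in $O(\cdot)$ are absolute in this appendix.

**Stopping.** Let $t_*$ be the first $t$ with $\sum_{j\le t}a_j^2\ge E$. Remove the signal from $y_t$ for $t\ge t_*$. This does not change the probability that $t_*\le q$.

Let $\mathsf Y=[y_1\cdots y_q]$ and $\chi=\mathsf Y^T\xi/\|\xi\|$. Then $\chi=\bar\chi+\nu$, where $\nu\sim N(0,I_q)$ and $\|\bar\chi\|^2\le\beta_1^2E\|\xi\|^2/b$. Given $\xi$, the vectors $y_t$ contribute

$$\langle\chi,\bar\chi\rangle-\|\bar\chi\|^2/2\le\|\chi\|^2/2$$

to the log-likelihood ratio against pure noise.

Outside an event of probability at most $2e^{-c_1b}+2e^{-\eta E/8}$, where $c_1=c_1(s,\eta)>0$, all of the following hold:

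- $\|\xi\|^2=(1\pm\eta)b$;
- $\|\nu\|^2\le\eta E$;
- the observation $O$ contributes at most $\eta E$ to the log-likelihood ratio.

The last two are Gaussian exponential moment bounds, using $\delta\sigma^4b\ll\eta E$. On this event, $\|\chi\|^2\le(\beta_1^2+O(\sqrt\eta))E$, and the full likelihood ratio is at most $e^E$.

**Regular transcripts.** Call $\mathsf Y$ *regular* if its singular values are $(1\pm\eta)\sqrt b$ and every set $I$ of at most $\mu b$ rows has $\|\mathsf Y_I\|^2\le\eta b/\sigma^2$. Under pure noise, $\mathsf Y$ is standard Gaussian. For small $\mu$ and $\delta$, a union bound shows that it is regular except with probability $e^{-c_2b}$, where $c_2=c_2(s,\eta)>0$. If $\varrho\le c_2/2$, irregular transcripts contribute at most $e^{-c_2b/2}$ to the event above.

Let $\mathcal V$ be the column space of $\mathsf Y$. Let $\mathcal V'$ be its orthogonal complement in $\mathcal V+\operatorname{span}(u_1,\dots,u_q)$. Both have dimension at most $q$. For a regular transcript on the event above,

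$$\|\Pi_{\mathcal V}\xi\|^2=(1\pm O(\eta))\|\chi\|^2\le(1-\alpha)E.$$

If also $t_*\le q$, then $\|\Pi_{\mathcal V'}\xi\|^2\ge\alpha E$. Under pure noise, the transcript is independent of $\xi$. By a change of measure, it remains to bound, for each fixed regular transcript,

$$e^{O(\eta E)}\,\mathbb E_\xi\Big[e^{\|\Pi_{\mathcal V}\xi\|^2/2};\ \|\Pi_{\mathcal V}\xi\|^2\le E,\ \|\Pi_{\mathcal V'}\xi\|^2\ge\alpha E\Big]. \tag{7}$$

**An exponential moment.** Let $\psi(t)=\log\mathbb Ee^{t\xi_1}$. Then $\psi(t)\le\sigma^2t^2/2$ for all $t$, and $\psi(t)\le(1+\eta)t^2/2$ for $|t|\le2t_0$. Hence, for real $w,v$,

$$\psi(w+v)\le\tfrac{1+\eta}2(w+v)^2+2\sigma^2v^2+2\sigma^2w^2\,\mathbf 1\{|w|>t_0\}.$$

Take $w\in\mathcal V$ with $\|w\|^2\le E$, and $v\in\mathcal V'$. If $\varrho\le\mu t_0^2$, at most $\mu b$ entries of $w$ exceed $t_0$ in magnitude. By regularity, their squares sum to $O(\eta E/\sigma^2)$. Since $w\perp v$,

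$$\log\mathbb Ee^{\langle w+v,\xi\rangle}\le\tfrac12\|w\|^2+3\sigma^2\|v\|^2+O(\eta E). \tag{8}$$

Let $w$ range over a $\sqrt{\eta E}$-net of the ball of radius $\sqrt E$ in $\mathcal V$. Let $v$ range over a $1/2$-net of the unit sphere of $\mathcal V'$, scaled by $\sqrt{\alpha E}/(12\sigma^2)$. For small $\delta$, there are at most $e^{\eta E}$ pairs. For each $\xi$ in the event of (7), some pair satisfies

$$\langle w,\xi\rangle-\tfrac12\|w\|^2\ge\tfrac12\|\Pi_{\mathcal V}\xi\|^2-\tfrac12\eta E,\qquad\langle v,\xi\rangle\ge\frac{\alpha E}{24\sigma^2}.$$

Summing (8) over the pairs bounds (7) by $\exp(-\alpha E/(48\sigma^2)+O(\eta E))$. Choose $\eta$ small and add the discarded probabilities. Since $\varepsilon b\le E\le b$, the total is at most $e^{-cE}$ for large $b$, with $c$ independent of $\varepsilon$. ∎

## B. Products with an Inverse Wishart Matrix

Write $\mathcal W_m(\nu)$ for the standard Wishart law in dimension $m$ with $\nu$ degrees of freedom.

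**Lemma B.1.** *Let $\Omega\sim\mathcal W_m(\nu)$ with $\nu\ge m$, and let $v$ be a unit vector. Put $e=v^T\Omega^{-1}v$ and $w=\Omega^{-1}v/\|\Omega^{-1}v\|$. Then $1/e\sim\chi^2_{\nu-m+1}$ and*

$$\mathbb E\,ww^T\preceq\frac{(\nu-m+2)vv^T+I}{\nu+1}.$$

*Given $\Omega^{-1}v$, the matrix $\Omega-vv^T/e$ annihilates $w$ and has law $\mathcal W_{m-1}(\nu+1)$ on $w^\perp$.*

*Proof.* Take $v$ to be the first coordinate vector, and put $x=\Omega_{22}^{-1}\Omega_{21}$. We use the partitioned Wishart law (Muirhead, 1982, Theorem 3.2.10). The Schur complement $1/e\sim\chi^2_{\nu-m+1}$ is independent of $(x,\Omega_{22})$. Moreover, $\Omega_{22}\sim\mathcal W_{m-1}(\nu)$ and $x\mid\Omega_{22}\sim N(0,\Omega_{22}^{-1})$. Their joint density is proportional to

$$\det(\Omega_{22})^{(\nu-m+1)/2}\exp\big(-\tfrac12\operatorname{tr}[\Omega_{22}(I+xx^T)]\big).$$

Given $x$, the matrix $\Omega_{22}$ is therefore Wishart with $\nu+1$ degrees of freedom and scale $(I+xx^T)^{-1}$. We have $w\propto(1,-x)$ and

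$$\Omega-vv^T/e=[x\ \ I]^T\,\Omega_{22}\,[x\ \ I].$$

The rows of $(I+xx^T)^{-1/2}[x\ \ I]$ are an orthonormal basis of $w^\perp$, which proves the last claim.

The marginal density of $x$ is proportional to $(1+\|x\|^2)^{-(\nu+1)/2}$. So $w$ has the law of the normalization of $(\chi_{\nu-m+2},g)$, with $g\sim N(0,I_{m-1})$ independent of the first entry. This gives the second moment bound. □

**Proof of Lemma 4.3.** By (3), $F=\Gamma+\Lambda FT'$ for a strictly upper triangular $T'$. Let $V=[v_1\cdots v_q]$ and $\Gamma_0$ be the rows of $F$ and $\Gamma$ that belong to $\Lambda_0$. Then

$$V=\Gamma_0+\Lambda_0VT'.$$

The $v_t$ are almost surely linearly independent, because each new column of $\Gamma_0$ lies outside the span of the earlier $v_j$ and $\Lambda_0v_j$.

Condition on $K$, the algorithm's randomness, and all $\gamma_t,g_t$. We may assume that the singular values of $\Gamma_0$ lie in $[\sqrt m/2,2\sqrt m]$. The matrix $\Omega$ keeps its law, and each $v_t$ is a function of $\Lambda_0v_1,\dots,\Lambda_0v_{t-1}$.

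**Conjugate directions.** Let $W=[w_1\cdots w_q]$ be obtained from $\Lambda_0V$ by Gram–Schmidt. Choose $p_t=Vc_t\in\operatorname{span}(v_1,\dots,v_t)$ orthogonal to $w_1,\dots,w_{t-1}$, with $\|c_t\|=1$. Then $C=[c_1\cdots c_q]$ is upper triangular and invertible. For $P=VC$, the matrix $\mathsf E=P^T\Lambda_0P$ is diagonal. Since $p_t-\Gamma_0c_t$ lies in the span of the earlier $w_j$,

$$p_t=\Gamma_0c_t-\sum_{j<t}\langle w_j,\Gamma_0c_t\rangle w_j. \tag{9}$$

Put $\Omega_t=\Omega-\sum_{j\le t}p_jp_j^T/(p_j^T\Omega^{-1}p_j)$. We claim that, given the first $t$ answers, $\Omega_t$ annihilates $w_1,\dots,w_t$ and has law $\mathcal W_{m-t}(m+p+t)$ on their orthogonal complement.

Indeed, conjugacy gives $\Omega_{t-1}\Omega^{-1}p_t=p_t$. So the component of $\Omega^{-1}p_t$ orthogonal to the earlier $w_j$ is $\Omega_{t-1}^+p_t$. Its other component is determined by the equations $p_j^T\Omega^{-1}p_t=0$ for $j<t$. The new answer therefore reveals exactly $\Omega_{t-1}^+p_t$, and the claim follows by induction from Lemma B.1.

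The same lemma gives $\mathbb E\|\Gamma_0^Tw_t\|^2\le4(p+2t+q)\le16p$. Thus $\|W^T\Gamma_0\|_F^2\lesssim qp$ with probability $1-o(1)$. As $m=n^3$, equation (9) then gives $\|p_t\|^2\ge m/8$ for all $t$. Also, $\|p_t\|^2/(p_t^T\Omega^{-1}p_t)\sim\chi^2_{p+2t-1}$. With probability $1-o(1)$ all these variables are at most $6p$, and so $\mathsf E\succeq(n/48)I$.

**Factoring the recurrence.** Let $\Theta=W^T\Gamma_0C$. Let $\Theta_+$ be its strictly upper triangular part, and put $\Theta_-=\Theta-\Theta_+$. Equation (9) reads $P=\Gamma_0C-W\Theta_+$.

Expand $w_t$ in the vectors $\Lambda_0p_j$ with $j\le t$. Since $\langle p_j,w_t\rangle=\Theta_{tj}$ for $j\le t$, we get $W=\Lambda_0P\,\mathsf E^{-1}\Theta_-^T$. Hence

$$P=\Gamma_0C+\Lambda_0PT,\qquad T=-\mathsf E^{-1}\Theta_-^T\Theta_+.$$

As $\Lambda_0V$ has full column rank, $T'C=CT$. This proves (5).

The nuclear norm satisfies $\|\Theta\|_*\le\|W^T\Gamma_0\|_F\|C\|_F\lesssim q\sqrt p$. Triangular truncation increases the nuclear norm of a $q\times q$ matrix by a factor $O(\log(2q))$ (Kwapień & Pełczyński, 1970). Therefore $\sigma_{j+1}(\Theta_\pm)\lesssim q\sqrt p/(j+1)$, and

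$$\sigma_{2j+1}(T)\le\frac{48}n\,\sigma_{j+1}(\Theta_-)\,\sigma_{j+1}(\Theta_+)\lesssim\frac{q^2}{h(j+1)^2}.$$

Finally, $\|\Lambda FC\|\le\|\Lambda\|\|Y\|\sqrt q$, while

$$\|\Lambda FCx\|^2\ge\|\Lambda_0Px\|^2\ge\lambda_{\min}(\Lambda_0)\,x^T\mathsf Ex.$$

With probability $1-o(1)$, the quantities $\|\Lambda\|$, $\|Y\|$ and $1/\lambda_{\min}(\Lambda_0)$ are all $n^{O(1)}$. This bounds the condition number. ∎
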